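# TwoRing: Superexponentially Accurate Hypothesis Testing with Finite Memory and a Known Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a time-invariant machine with $M$ states can decide between two distributions with bounded likelihood ratio. Hellman and Cover (1970) showed that the best long-run error is $e^{-\Theta(M)}$. Cover, Freedman and Hellman (1976) observed that a machine designed for a given sample size $n$ can do better, but the size of this gain has remained undetermined. We show that the best error over all sample sizes is $e^{-\Theta(M^{3/2})}$. It is attained by a deterministic machine, TwoRing, which rounds its evidence and stores the result in its own timing. We also prove that, for every $n$, every randomized machine has error exponent
$$O\big(\min\{n,\ \sqrt{Mn},\ M^{3/2},\ M+M^2/\ln n\}\big).$$
Each of the four terms is attained in its own range, so the optimal exponent first rises and then falls as the sample size grows.

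## 1 Introduction

Binary hypothesis testing by a finite-state machine is one of the oldest models of learning under a memory constraint. The learner reads independent samples, updates one of $M$ states by a fixed rule, and reports the label of its final state. Hellman and Cover (1970) solved the infinite-sample version. With equal priors, the infimum of the long-run average error is $1/(1+\Gamma^{(M-1)/2})$, where $\Gamma$ is the essential supremum of the likelihood ratio divided by its essential infimum.

The finite-sample version (Flower and Hellman, 1972; Cover et al., 1976) is much less well understood. Here the designer knows the sample size $n$, but the machine has no clock. Cover et al. (1976) showed that such a machine can have smaller error than the infinite-sample optimum. Thus the Hellman–Cover formula does not bound the finite-sample error, which leaves a basic question: how accurate can an $M$-state learner be?

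**Contributions.** We answer this question up to constant factors in the exponent. Let $E(M,n)$ be the negative logarithm of the optimal error. We prove that
$$\sup_n E(M,n)=\Theta(M^{3/2}).$$
Equivalently, $\Theta(\ln^{2/3}(1/\delta))$ states are necessary and sufficient for error $\delta$, compared with $\Theta(\ln(1/\delta))$ in the infinite-sample problem.

We also obtain the dependence on the sample size.

| Sample size | Order of $E(M,n)$ | Attained for |
|---|---|---|
| $n\le M$ | $n$ | every $n$ |
| $M\le n\le M^2$ | $\sqrt{Mn}$ | every $n$ |
| $M^2\le n\le e^{\sqrt M}$ | $M^{3/2}$ | every $n\le cM^3$, and most larger $n$ |
| $e^{\sqrt M}\le n\le e^{cM/\ln M}$ | $M^2/\ln n$ | most $n$ |
| $n\ge e^M$ | $M$ | every $n$ |

The upper bounds on $E$ hold for every $n$ and allow randomization. The matching machines are deterministic. "Most" refers to an explicit set of residues of density about $99\%$.

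The converse rests on two tools. The first is an area inequality, which bounds the product of the two error exponents of an acyclic test by its size. The second is a pumping argument for Markov chains, which brings both hypotheses to a common state shortly before time $n$.

## 2 Related Work

Most work on time-invariant machines concerns the infinite-sample limit. This includes testing (Hellman and Cover, 1970), deterministic testing (Berg et al., 2020) and estimation (Leighton and Rivest, 1986). The survey of Berg et al. (2023) notes that machines can be tailored to a sample size, and excludes them by requiring accuracy at all later times. The closest work to ours is Cover et al. (1976), which established that tailoring can help. We know of no earlier time-invariant construction with superexponentially small error under a bounded likelihood ratio, and of no matching converse.

Time-varying machines can drive the error to zero with a constant number of states (Cover, 1969). They are equivalent to tandem networks, for which Tay et al. (2008) proved error bounds of the form $\Omega(e^{-cn^d})$ for every $d>1/2$. Under a bounded likelihood ratio, our area inequality gives $e^{-O(\sqrt{Mn})}$ for $M$-valued messages. The coin problem (Braverman et al., 2020, 2021) studies a different limit, in which the error is constant and the hypotheses approach each other.

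Several of our tools have precedents. The area inequality has the same form as the bound of Moore and Shannon (1956) for relay networks. Its potential function is similar in spirit to the one Wang (2024) uses for worst-case approximate counting. The matrix-tree theorem was applied to finite-memory inference by Leighton and Rivest (1986). We also use the standard loop-erasure identity (Lawler and Limic, 2010) and a renewal inequality of the type due to Bloomfield (1971).

## 3 The TwoRing Algorithm

**Notation.** Under hypothesis $h\in\{0,1\}$, the samples are independent with law $\mu_h$. A *machine* has a state set $[M]$, an initial state $s$, a transition kernel $p(j\mid i,x)$ that does not depend on time, and an output label for each state. Its *error* is $(e_0+e_1)/2$, where $e_h$ is the probability under $\mu_h$ of outputting $1-h$ after $n$ samples. Randomizing the initial state or the labels cannot lower the optimal error.

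We write $e^{-E(M,n)}$ for the infimum of the error over all machines. A constant output shows that $E\ge\ln2$. The symbols $c,C$ denote positive constants that depend only on $\mu_0,\mu_1$ and may change between occurrences.

**Algorithm Description.** Fix an event $\mathcal A$ with $p_0=\mu_0(\mathcal A)<p_1=\mu_1(\mathcal A)$. A block of $k$ samples *votes* $1$ if more than $k(p_0+p_1)/2$ of them lie in $\mathcal A$, and votes $0$ otherwise. By Hoeffding's inequality, a vote is wrong with probability at most $e^{-\kappa k}$, where $\kappa=(p_1-p_0)^2/2$.

The machine runs laps on two rings, of lengths $q$ and $q+1$. It changes rings only after $r$ unanimous votes for the other ring.

> **Algorithm 1: TwoRing**
>
> **Parameters:** positive integers $n,k,r,q$ with $rk\le q$. Set $\rho=n\bmod q(q+1)$ and $J=\lfloor\rho/(2q+1)\rfloor$.
>
> 1. Set $h\gets0$.
> 2. Repeat the following lap, which consumes exactly $q+h$ samples.
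>    - Read blocks of $k$ samples until one votes $h$ or $r$ blocks have been read.
>    - Discard the remaining samples of the lap.
>    - If all $r$ blocks voted $1-h$, set $h\gets1-h$.
>
> **Output label:** let $j$ be the number of samples consumed in the current, unfinished lap. Output $0$ if $n-j=aq+b(q+1)$ for some integers $a\ge0$ and $0\le b<J$. Otherwise output $1$.

The labels are fixed in advance. The machine never stores the time or the number of laps.

**Algorithm Intuition.** Lengthening a lap by one step moves the machine's position at time $n$ back by one. Elapsed time therefore acts as a counter with about $q$ values, which is read once, at the end.

One could keep an exact count of the evidence by storing its high digit in this counter and its residual modulo $k$ in the state. Carrying that residual around the ring would take $kq$ states, and nothing would be gained. TwoRing instead rounds each block count to a single vote. One unit of the counter still represents $\Theta(k)$ nats of evidence, but the state count is now a sum rather than a product.

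### 3.1 Memory Footprint

A state records the ring, the position $j$ and a status. While blocks are being read, $j<rk$ and the status is a count in $\{0,\dots,k-1\}$. Afterwards the status is "stay" or "switch". The number of states is therefore at most
$$2\big(rk^2+2(q+1)\big).\tag{1}$$
For $r=2$, $k\asymp\sqrt M$ and $q\asymp M$, this is $O(M)$, while the error exponent at $n=q^2$ will be of order $kq\asymp M^{3/2}$.

## 4 Error Guarantees

We use the following assumptions, and take $M,n\ge2$ throughout. All proofs are in the Appendix.

**Assumption 1 (Distinct hypotheses).** $\mu_0\ne\mu_1$.

**Assumption 2 (Bounded likelihood ratio).** $\gamma^{-1}\mu_0\le\mu_1\le\gamma\mu_0$ for some $\gamma>1$.

Both hold for any two distinct distributions with the same finite support. Define
$$\Psi(M,n)=\min\Big\{n,\ \sqrt{Mn},\ M^{3/2},\ M+\frac{M^2}{\ln n}\Big\}.$$

### 4.1 Guarantees for Deterministic Machines

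Let $\bar q=\lfloor M/16\rfloor$. Call $n$ *admissible* if $M<16$, or $n\le\bar q^3/32$, or $n\bmod\bar q(\bar q+1)\ge\bar q^2/100$.

**Theorem 1 (Achievable exponent).** *Under Assumption 1, deterministic machines achieve:*

1. *$E(M,n)\ge c\min\{n,M\}$ for every $n$;*
2. *$E(M,n)\ge c\,\Psi(M,n)$ for every admissible $n\le e^{cM/\ln M}$.*

**Discussion.** Part 1 uses an ordinary counter, and already gives the order of $\Psi$ when $n\le M$ or $n\ge e^M$. Part 2 uses TwoRing. The term $M^2/\ln n$ appears because a longer run needs more unanimous votes to prevent accidental switches, which leaves fewer states for each vote.

### 4.2 A Converse for All Randomized Machines

**Theorem 2 (Converse).** *Under Assumption 2, $E(M,n)\le C\,\Psi(M,n)$ for all $M$ and $n$.*

The sample size $n=M^2$ is admissible for large $M$, so the two theorems give our main result.

**Corollary 3 (Optimal error).** *Under Assumptions 1 and 2, the infimum of the error over all $M$-state machines and all sample sizes is $e^{-\Theta(M^{3/2})}$.*

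The gain requires precise knowledge of $n$.

**Proposition 4 (Uncertain sample size).** *Let Assumption 2 hold and let $n\ge100M^2$. Every $M$-state machine has error at least $e^{-CM\ln M}$ at some sample size in $(n-4M,n]$.*

**Discussion.** The bounds $Cn$ and $C\sqrt{Mn}$ hold for time-varying machines too, with the same proofs. For $n\le M^2$, a free clock therefore improves the exponent by at most a constant factor. Time invariance enters only in the last two terms of $\Psi$. Under each hypothesis the machine has an effective period $O(M)$. The two periods have a common multiple of size $O(M^2)$, and this limits the number of useful samples.

## 5 Limitations

Our constants depend on the pair of hypotheses, and we do not determine their optimal values. For $e^{cM/\ln M}<n<e^M$, the upper and lower bounds on $E$ differ by a factor of at most $O(\ln M)$. For smaller inadmissible $n$, Theorem 1 guarantees only an exponent of order $M$. Neither gap affects Corollary 3. Finally, we count states but not the description of the transition rule, as is standard in this model.

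## A Deferred Proofs

Under hypothesis $h$, the state of a machine is a Markov chain with matrix $P_h(i,j)=\int p(j\mid i,x)\,d\mu_h(x)$. Assumption 2 gives $\gamma^{-1}P_0\le P_1\le\gamma P_0$ entrywise. In Section A.1, $(P,Q)$ denotes either ordering of $(P_0,P_1)$.

### A.1 Intermediate Lemmas

**Lemma 1 (Area inequality).** *Consider a finite directed acyclic graph with $V$ non-sink nodes and with sinks labelled $0$ or $1$. Each non-sink node $v$ has two distributions $\pi_0(v,\cdot)$ and $\pi_1(v,\cdot)$ on its successors, within a factor $\gamma$ of each other. Let $e_h(v)$ be the probability that the $\pi_h$-walk from $v$ ends at label $1-h$. If $a,b\in(0,1]$ satisfy $e_0(v)\le a$ and $e_1(v)\le b$ for some node $v$, then*
$$\ln\frac1a\,\ln\frac1b\le\frac{\pi^2}6+\big(\ln^2\gamma+2(\gamma-1)\big)V.$$

*Proof.* Associate the point $(e_0(v),e_1(v))$ with each node. Start from the sink points $(0,1)$ and $(1,0)$, and insert the other points in reverse topological order. At each stage let $\mathcal K$ be the convex hull of the current points plus $\mathbb R_{\ge0}^2$. We track the area of $\mathcal K\cap(0,1]^2$ under the measure $dx\,dy/(xy)$.

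The initial area is $\int_0^1-\ln(1-x)\,dx/x=\pi^2/6$. The final set contains $[a,1]\times[b,1]$. It therefore suffices to show that one insertion adds area at most $\ln^2\gamma+2(\gamma-1)$.

Let $(A,B)$ be the new point. Averaging the points of its successors under $\pi_0$ gives a point of $\mathcal K$ with first coordinate $A$ and second coordinate at most $\gamma B$. The same argument applies to $\pi_1$, so
$$(A,\gamma B)\in\mathcal K,\qquad(\gamma A,B)\in\mathcal K.$$
We may assume $(A,B)\notin\mathcal K$, which forces $A,B>0$. Let $(x,y)$ be a point added by the insertion.

*Case $x\ge A$ and $y\ge B$.* Since $(x,y)\notin\mathcal K$, we have $x<\gamma A$ and $y<\gamma B$. These points have area at most $\ln^2\gamma$.

*Case $y<B$.* The point $(x,y)$ dominates $\lambda(A,B)+(1-\lambda)(x',y')$ for some $(x',y')\in\mathcal K$ and $\lambda\in[0,1]$. Then $\lambda\le y/B$ and $y'<B$. Since $(A,B)\notin\mathcal K$, it follows that $x'>A$, and hence $x\ge A$.

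Replacing $(A,B)$ by $(\gamma A,B)$ in the combination shows that $(x+\lambda(\gamma-1)A,\,y)\in\mathcal K$. Consequently
$$\big(x(1+(\gamma-1)y/B),\ y\big)\in\mathcal K.$$
The new points at height $y$ thus have $dx/x$-measure at most $(\gamma-1)y/B$. Integrating against $dy/y$ over $(0,B)$ gives at most $\gamma-1$.

*Case $x<A$.* This is symmetric to the previous case. ∎

Unrolling a machine for $t$ steps from any state gives an acyclic graph with at most $Mt$ non-sink nodes. By Lemma 1, one of its two error probabilities is at least $e^{-C\sqrt{Mt+1}}$. Applying this to the last $n-N$ steps, we obtain, for every state $y$ and every $0\le N\le n$,
$$\text{error}\ \ge\ \tfrac12\,\min_hP_h^N(s,y)\;e^{-C\sqrt{M(n-N)+1}}.\tag{2}$$
The remaining lemmas provide a good choice of $y$ and $N$.

**Lemma 2 (Renewals).** *Consider a renewal process started at $0$, with gaps distributed as $L\in\{1,2,\dots,\infty\}$. Let $0\le W<m$ be integers with $\Pr(L>W+1)\le1/2$. Then*
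$$\Pr(\text{a renewal occurs in }[m-W,m])\ge e^{-2\mathbb E\min(L,m)}.$$
*Moreover, every integer-valued compound Poisson variable $Y$ satisfies $\Pr(Y\equiv0\bmod\alpha)\ge e^{-2\alpha}$ for every integer $\alpha\ge1$.*

*Proof.* Attach an independent copy $L_j$ of $L$ to each time $j$, to be used as the next gap if $j$ is a renewal. If $j+L_j\le m$ for all $0\le j<m-W$, the process cannot jump over $[m-W,m]$. This event has probability $\prod_{l=W+1}^m\Pr(L\le l)$. The first claim follows from $1-x\ge e^{-2x}$ on $[0,1/2]$ and $\sum_{l=1}^m\Pr(L>l)\le\mathbb E\min(L,m)$.

For the second claim, write $Y$ as a sum of $m$ i.i.d. integer-valued variables, with $m$ so large that each is zero with probability at least $1/2$. Their partial sums form a random walk on a subgroup of $\mathbb Z_\alpha$, with uniform stationary law. Its mean return time to $0$ is at most $\alpha$. Apply the first claim with $W=0$. ∎

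For the rest of this subsection, let $T=\lfloor n/20\rfloor$ and assume $T\ge4M$. In particular $n\le25T$. Call a state $z$ *heavy for $P$* if $\sum_{t<T}P^t(z,z)\ge T/M$.

**Lemma 3 (Transit with a common residue).** *For every state $i$ there are a state $z$, heavy for $P$, and an integer $0\le\ell<M$ with the following property. For each $R\in\{P,Q\}$ and each modulus $1\le\alpha\le4M$, some $0\le t<2T$ satisfies*
$$t\equiv\ell\pmod\alpha,\qquad R^t(i,z)\ge e^{-CM}.$$

*Proof.* Choose $z$ with $\sum_{t<T}P^t(i,z)\ge T/M$. By the strong Markov property at the first visit to $z$, this state is heavy. Define $K$ and $x$ by
$$e^K=4M^2e^{8M}\gamma^{2M},\qquad x=e^{-K/T}.$$
Give each walk the weight $\prod xR(u,v)$, where the product runs over its steps.

A walk from $i$ to $z$ decomposes uniquely into its loop erasure $\eta=(\eta_0,\dots,\eta_\ell)$ and, for each $j$, a closed walk at $\eta_j$ inside $V_j=[M]\setminus\{\eta_0,\dots,\eta_{j-1}\}$. Let $\Delta_R(U)$ be the principal minor of $I-xR$ on $U$. By Cramer's rule, the closed walks at $\eta_j$ have total weight $\Delta_R(V_{j+1})/\Delta_R(V_j)$. The walks with erasure $\eta$ therefore have total weight
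$$w_R(\eta)=\frac{\Delta_R([M]\setminus\eta)}{\Delta_R([M])}\prod_{j<\ell}xR(\eta_j,\eta_{j+1}).$$

The matrix-tree theorem expresses $\Delta_R(U)$ as a sum of products of weights, over all acyclic assignments of one pointer to each $u\in U$. A pointer leads either to a state $v\ne u$, with weight $xR(u,v)$, or to an extra root, with weight $1-x$. Hence $\Delta_P(U)$ and $\Delta_Q(U)$ agree within a factor $\gamma^{|U|}$, and
$$w_R(\eta)\ge\gamma^{-2M}w_P(\eta).$$

Now normalize the weights of the walks with a given erasure. The closed walks are independent, and each consists of a geometric number of i.i.d. first-return loops. A geometric variable on $\{0,1,\dots\}$ is compound Poisson, so the total length of the closed walks is compound Poisson. By Lemma 2, at least a fraction $e^{-8M}$ of $w_R(\eta)$ comes from walks whose length is congruent to that of $\eta$ modulo $\alpha$.

We have $\sum_\eta w_P(\eta)=\sum_tx^tP^t(i,z)\ge e^{-K}T/M$. Choose a path length $\ell$ that carries at least a fraction $1/M$ of this sum. This choice does not depend on $R$ or $\alpha$, and
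$$\sum_{t\equiv\ell\ (\mathrm{mod}\ \alpha)}x^tR^t(i,z)\ge\frac{Te^{-K}}{M^2e^{8M}\gamma^{2M}}=4Te^{-2K}.$$
The terms with $t\ge2T$ contribute at most $e^{-2K}/(1-x)\le e^{-2K}(1+T/K)\le2Te^{-2K}$. Thus one of the terms with $t<2T$ is at least $e^{-2K}$. ∎

**Lemma 4 (Pumping).** *Let $z$ be heavy for $P$ and write $u(t)=P^t(z,z)$. There is an integer $1\le\alpha\le4M$ with $u(\alpha)\ge1/(8M)$ such that every multiple $t$ of $\alpha$ in $[0,n]$ satisfies:*

1. *$u(t)\ge e^{-CM\ln M}$;*
2. *$u(t)\ge e^{-CM}$ if $t\ge C_0M^4$, where $C_0$ is an absolute constant.*

*Proof.* Start the chain at $z$. For $a\ge1$, let $L_a$ be the first positive multiple of $a$ at which it is at $z$. We first show that
$$\mathbb E\min(L_a,T)\le2aM.\tag{3}$$
Let $\nu$ count the visits to $z$ at multiples of $a$ in $[0,T)$. For any residue class modulo $a$, restarting at the first visit in that class shows that the class receives at most $\mathbb E\nu$ visits in expectation. Hence $\mathbb E\nu\ge T/(aM)$. The first $\nu$ gaps between visits at multiples of $a$, each truncated at $T$, sum to at most $2T$. Wald's identity now gives (3).

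Taking $a=1$ gives $\Pr(L_1\le4M)\ge1/2$. So some $\alpha\le4M$ has $f:=u(\alpha)\ge1/(8M)$.

The sequence $v(m)=u(m\alpha)$ is the renewal sequence of $L=L_\alpha/\alpha$, and $v(m+m')\ge v(m)v(m')$. By (3), $\mathbb E\min(L,n/\alpha)\le50M$. Put $W=100M$. Markov's inequality and Lemma 2 give
$$\max_{0\le i\le W}v(m-i)\ge\frac{e^{-100M}}{W+1}\qquad\text{for }W<m\le n/\alpha.\tag{4}$$
Since $v(i)\ge f^i\ge(8M)^{-W}$ for $i\le W$, part 1 follows.

For part 2, we find $W+1$ consecutive values of $v$ that are all at least $e^{-CM}$. Let $d=\lceil W/f\rceil\le800M^2$. Choose $C_0$ so that $m=t/\alpha>200Md+W$.

Consider the first $d$ gaps. By Markov's inequality, with probability at least $1/2$ at most $2fd$ of them equal $1$. By Markov's inequality for the truncated gaps, with probability at least $3/4$ their sum is less than $200Md$. So there are $m_0<200Md$ and $j\le2fd$ such that
$$\Pr(\text{the first $d$ gaps sum to $m_0$ and exactly $j$ of them equal }1)\ge cM^{-5}.$$
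For $0\le i\le W$, replacing $(d,m_0,j)$ by $(d+i,m_0+i,j+i)$ multiplies this probability by
$$f^i\,\frac{\binom{d+i}{j+i}}{\binom dj}=\prod_{l=1}^i\frac{f(d+l)}{j+l}\ge3^{-i},$$
because $j+l\le2fd+W\le3fd$. Hence $v(m_0+i)\ge e^{-CM}$ for all $0\le i\le W$. Apply (4) at $m-m_0$, and use $v(m)\ge v(m_0+i)\,v(m-m_0-i)$. ∎

When $n$ is large, rare returns also become usable. The next lemma identifies the resulting period under one hypothesis, and finds a cycle that lets the other hypothesis adjust to it.

**Lemma 5 (A shared cycle).** *Let $n\ge C_1M^{24}$ for a sufficiently large absolute constant $C_1$, and put $D=M+M^2/\ln n$. Let $z$ be heavy for $P$. There are a state $y$, a time $0\le\tau\le2M$, and positive integers $g,b\le M$ with $g\mid b$, such that:*

1. *$P^t(z,z)\ge e^{-CM}$ for every multiple $t$ of $g$ in $[2T,n]$;*
2. *$P^\tau(z,y)\ge e^{-CD}$, $\ Q^\tau(z,y)\ge e^{-CD}$, and $Q^b(y,y)\ge e^{-CD/g}$.*

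*Proof.* Take $u$ and $\alpha$ from Lemma 4, and set
$$\theta=n^{-1/6},\qquad l=\lceil8M^2/\theta\rceil,\qquad\beta=\theta/(4l).$$
Let $\mathcal T=\{1\le t\le2l:u(t)\ge\beta\}$ and $g=\gcd\mathcal T$. Note that $\alpha\in\mathcal T$. The assumption on $n$ ensures that $l\le T$, that $T\ge C_0M^4$, and that $2M^2\theta\le n^{-1/12}$.

**Proof of part 1.** Start the $P$-chain at $z$, and let $0=\sigma_0<\sigma_1<\cdots$ be its visits to $z$ at multiples of $\alpha$. Fix $a\in\mathcal T$ and put $k_0=\lceil2/\beta\rceil$. For $0\le k<k_0$, say that trial $k$ succeeds if the chain is at $z$ at time $\sigma_{2lk}+a$.

Each trial ends no later than the next one starts. So the probability that all trials take place and fail is at most $(1-\beta)^{k_0}<1/4$. By (3) and Markov's inequality,
$$\Pr(\sigma_{2lk_0}\ge T/\alpha)\le\frac{4lk_0\alpha^2M}T=O(M^7n^{-1/2})\le\frac14.$$
Thus, with probability at least $1/2$, the chain visits $z$ at a time that is at most $T/\alpha$ and congruent to $a$ modulo $\alpha$.

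Let $t\in[2T,n]$ be a multiple of $g$. The set $\mathcal T$ generates the subgroup of multiples of $g$ in $\mathbb Z_\alpha$, so $t$ is congruent to a sum of fewer than $\alpha$ elements of $\mathcal T$. By the strong Markov property, with probability at least $2^{-\alpha}$ the chain visits $z$ at a time that is at most $T$ and congruent to $t$. Restart at the first such visit and apply part 2 of Lemma 4.

**Proof of part 2.** For $0\le t\le2M$, let $G_t=\{v:P^t(z,v)\ge\theta\}$. These sets are nonempty because $\theta\le1/M$. We claim that
$$v\in G_t\cap G_{t'}\quad\Longrightarrow\quad t\equiv t'\pmod g.\tag{5}$$
The $P$-chain from $z$ avoids $z$ throughout $[t,t+l]$ with probability at most $t\Pr(L_1>l)\le4M^2/l\le\theta/2$. So the chain started at $v$ reaches $z$ within $l$ steps with probability at least $1/2$. Hence $P^{t''}(v,z)\ge1/(4l)$ for some $0\le t''\le l$. Both $t+t''$ and $t'+t''$ then lie in $\mathcal T\cup\{0\}$, which proves (5). Two of $G_0,\dots,G_M$ must intersect, so $g\le M$.

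Consider the test that starts at $z$ and declares "$P$" exactly when the state lies in $G_t$ for every $t\le2M$. It is an acyclic graph whose non-sink nodes are the pairs $(t,v)$ with $t<2M$ and $v\in G_t$. By (5), there are at most $M\lceil2M/g\rceil\le3M^2/g$ such pairs. The error of this test under $P$ is at most $2M^2\theta\le n^{-1/12}$. By Lemma 1, the $Q$-chain stays in all the sets $G_t$ with probability at least
$$\exp\Big(-\frac{CM^2}{g\ln n}\Big).$$

By (5), the $g$ sets $\bigcup_{t\equiv j\ (\mathrm{mod}\ g)}G_t$ are disjoint. Choose $0\le j<g$ for which this set has size $k\le M/g$. Every path that stays in the sets $G_t$ repeats a state among the times $j,j+g,\dots,j+kg\le2M$. There are at most $(k+1)^3\le e^{3M/g}$ choices of the state and the two times. For one such choice, say state $y$ at times $\tau$ and $\tau+b$, we get
$$Q^\tau(z,y)\,Q^b(y,y)\ge e^{-CD/g}.$$
Here $g\mid b$ and $b\le kg\le M$. Each factor obeys the same lower bound, and $P^\tau(z,y)\ge\gamma^{-2M}Q^\tau(z,y)$. ∎

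### A.2 Analysis of TwoRing

**Lemma 6.** *Let $\delta=e^{-\kappa k}$. If $J\ge1$, Algorithm 1 errs with probability at most $(r\delta+n\delta^r)^{J-1}$ under each hypothesis.*

*Proof.* Under hypothesis $h$, call a lap *wrong* if it is run on ring $1-h$. We first show that the output is correct whenever fewer than $J$ completed laps are wrong.

Suppose the machine has completed $a'$ laps on ring $0$ and $b'$ laps on ring $1$. Then $n-j=a'q+b'(q+1)$, where $0\le j\le q$. If $b'<J$, the output is $0$ by definition.

Now suppose that $a'<J$ and that the output is nevertheless $0$, witnessed by $(a,b)$. Then $(a-a')q=(b'-b)(q+1)$, so $q+1$ divides $a-a'$. It follows that
$$n\equiv a'q+b(q+1)+j\pmod{q(q+1)}.$$
The right side is nonnegative and at most $(J-1)(2q+1)+q<\rho$. This contradicts the definition of $\rho$.

A wrong lap is followed by a wrong lap with probability at most $r\delta$. A correct lap is followed by a wrong lap with probability at most $\delta^r$. Given a wrong lap and the preceding history, another wrong lap therefore occurs within $n$ laps with probability at most $r\delta+n\delta^r$. Iterating $J-1$ times proves the lemma. ∎

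**Proof of Theorem 1.** Since a constant output gives $E\ge\ln2$, we may assume that $M$ and $n$ exceed any fixed constant.

*Part 1.* Choose positive integers $a,b$ with $p_0<b/(a+b)<p_1$. Keep a counter that adds $a$ for a sample in $\mathcal A$ and subtracts $b$ otherwise. Freeze it once its absolute value reaches $M/3$, and output $1$ if it is positive. This takes at most $M$ states.

Freezing requires at least $cM$ steps. An error therefore implies that the unfrozen sum is zero or has the wrong sign at some time $t\ge\min\{n,cM\}$. By Hoeffding's inequality and a union bound, this has probability at most $Ce^{-c\min\{n,M\}}$.

*Part 2.* By part 1 we may assume $n\ge M$. For a small constant $c_1$, set
$$k=\big\lfloor c_1\min\{\sqrt M,\ M/\ln n\}\big\rfloor,\qquad r=1+\Big\lceil\frac{\ln n}{\kappa k}\Big\rceil.$$
Then $rk^2\le2k^2+k\ln n/\kappa\le M/64$, and $n\delta^r\le\delta$. If $\ln n\le cM/\ln M$ with $c$ small enough, then $\kappa k\ge2\ln M$. Hence
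$$r\delta+n\delta^r\le M\delta\le e^{-\kappa k/2}.$$

We choose $q\le\bar q$ in one of three ways.

- If $n\le\bar q^2$, take $q=\lceil\sqrt n\rceil$. Then $\rho=n$. For large $M$ we have $r=2$, so $rk\le\sqrt M\le q$.
- If $\bar q^2<n\le\bar q^3/32$, let $q$ range from $\lceil\bar q/2\rceil$ to $\bar q$. The quantity $n/(q(q+1))$ decreases by less than $16n/\bar q^3\le1/2$ at each step, and by more than $2$ in total. For some $q$ its fractional part is therefore at least $1/2$, and then $\rho\ge\bar q^2/8$.
- Otherwise take $q=\bar q$. Admissibility gives $\rho\ge\bar q^2/100$.

In the last two cases, $rk\le M/64\le q$. In all cases, (1) is at most $M$ and $J-1\ge c\min\{\sqrt n,M\}$. Lemma 6 now gives
$$E(M,n)\ge c\min\{\sqrt M,\ M/\ln n\}\cdot\min\{\sqrt n,\ M\}\ge c\,\Psi(M,n).\qquad\blacksquare$$

### A.3 Converse Analysis

**Proof of Theorem 2.** Fix a machine. We bound its error exponent by a constant multiple of each term of $\Psi$.

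**The terms $n$ and $\sqrt{Mn}$.** Since $P_1^n\ge\gamma^{-n}P_0^n$, the error is at least $\gamma^{-n}/2$. The second bound is (2) with $N=0$ and $y=s$.

**The term $M^{3/2}$.** If $n<100M^2$, this follows from the previous bound. Otherwise $T\ge4M$. Apply Lemma 3 to $P_0$ from $s$, obtaining $(z_0,\ell_0)$. Then apply it to $P_1$ from $z_0$, obtaining $(z_1,\ell_1)$. Let $\alpha_h$ be the integer that Lemma 4 gives for $(P_h,z_h)$. Choose
$$N\in(n-16M^2,\,n],\qquad N\equiv\ell_0+\ell_1\pmod{\alpha_0\alpha_1}.$$

Fix $h$. Lemma 3 with modulus $\alpha_h$ gives times $t,t'<2T$ for the transits $s\to z_0$ and $z_0\to z_1$, each of $P_h$-probability at least $e^{-CM}$. The remaining time $N-t-t'$ is a positive multiple of $\alpha_h$. Spend it on a return from $z_h$ to itself. By Lemma 4 and the Chapman–Kolmogorov equations,
$$P_h^N(s,z_1)\ge e^{-CM\ln M}.\tag{6}$$
By (2), the exponent is at most $CM\ln M+CM^{3/2}=O(M^{3/2})$.

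**The term $D=M+M^2/\ln n$.** If $n<C_1M^{24}$, then $\ln n\le C\sqrt M$ and the previous bound suffices. Otherwise we build a route
$$s\to z_0\to y_0\to z_1\to y_1.$$
Lemma 3 for $P_0$ from $s$ gives $(z_0,\ell_0)$, and Lemma 5 for $(P_0,z_0)$ gives $(y_0,\tau_0,g_0,b_0)$. Next, Lemma 3 for $P_1$ from $y_0$ gives $(z_1,\ell_1)$, and Lemma 5 for $(P_1,z_1)$ gives $(y_1,\tau_1,g_1,b_1)$.

Put $\ell=\ell_0+\tau_0+\ell_1+\tau_1$. Under each hypothesis $i$, use Lemma 3 with modulus $g_i$. The route can then be followed with probability at least $e^{-CD}$, in a fixed total time that is less than $4T+4M$ and congruent to $\ell$ modulo $g_i$.

Choose $h$ with $g_h\ge g_{1-h}$, and choose an integer $m$ such that $N=\ell+mb_h\in(n-M,n]$.

- Under hypothesis $h$, the time left over from $N$ is a multiple of $g_h$, because $g_h\mid b_h$. Spend it on a return to $z_h$.
- Under hypothesis $1-h$, first insert $m\bmod g_{1-h}$ returns of length $b_h$ at $y_h$. There are fewer than $g_h$ of them and each has probability at least $e^{-CD/g_h}$, so together they have probability at least $e^{-CD}$. The time left over is now a multiple of $g_{1-h}$. Spend it on a return to $z_{1-h}$.

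In both cases the leftover time is at most $n$ and at least $n-4T-5M-M^2\ge2T$, so part 1 of Lemma 5 applies. We conclude that $P_i^N(s,y_1)\ge e^{-CD}$ for both $i$. Since $n-N<M$, inequality (2) bounds the exponent by $CD$. ∎

**Proof of Proposition 4.** Take $z_0,z_1,\ell_0,\ell_1,\alpha_0,\alpha_1$ as in the proof of the $M^{3/2}$ bound. The label of $z_1$ is wrong under some hypothesis $h$. Choose $N\in(n-4M,n]$ with $N\equiv\ell_0+\ell_1\pmod{\alpha_h}$. The proof of (6) for this $h$ uses only this congruence, so the error at sample size $N$ is at least $\tfrac12e^{-CM\ln M}$. ∎
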